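# A Lower Bound for Learning Finite Automata from Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Díaz, Gavaldà, and Watanabe proved a tradeoff between the membership and equivalence queries needed to learn a deterministic finite automaton. This note gives a short, self-contained proof of it. The target automata consist of one path with shortcuts, and a single extremal choice replaces the adversary strategy and its analysis.

## 1 Introduction

Deterministic finite automata (dfa) are learnable in polynomial time from membership and equivalence queries [Ang87]. For $n$ states, $k$ letters, and counterexamples of length at most $m$, the algorithm of Rivest and Schapire [RS93] asks $O(kn^2+n\log m)$ membership queries and at most $n$ equivalence queries.

The main new result in the survey of Balcázar, Díaz, Gavaldà, and Watanabe [BDGW97, Theorem 7.3] accounts for the term $kn^2$. It gives a constant $c_0>0$ such that, for all learning algorithms $A$ and all $k\ge2$,

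$$\#memb(A,n,k)\ \ge\ c_0^2\,(k-1)\,n^2-c_0\,n\,\#equiv(A,n,k). \tag{1}$$

Their proof, written out for $n+1$ a power of two, gives $c_0$ about $1/4$. It joins two trees by hidden transitions, defines an adversary by four rules, and bounds the information that each rule gives away.

This note proves (1) with $c_0=1/4$ for every $n\ge2$. One path replaces the two trees. Instead of designing an adversary, we consider the executions in which all hidden words are handed over as counterexamples, and pick one with as many hidden words as possible. Maximality alone then forces the membership queries. There are no cases on how a hypothesis can be wrong, and no record of what the learner knows.

Two ideas come from [BDGW97]: hiding transitions that are each witnessed by one word, and adding a fresh word to the target when the learner guesses right. That an unmentioned word can be added unnoticed is Angluin's argument for singletons [Ang88]. Addressing states by powers of one letter is a standard device.

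The closest later work is by Kruger, Garhewal, and Vaandrager [KGV23], who report an improved bound with a simpler proof, for finite state machines with output queries. I have had access only to their abstract. I therefore cannot compare the two proofs line by line, and I claim no priority for the automata or the numerical bounds below.

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $k\ge2$ letters, and a letter $a\in\Sigma$. All dfa are complete, so a sink counts as a state.

A deterministic learning algorithm $A$ asks questions about a regular *target* $T\subseteq\Sigma^*$. A *membership query* asks whether a word is in $T$. An *equivalence query* proposes a dfa $H$, of any size. The answer is YES if $L(H)=T$, and otherwise a *counterexample*, that is, any word on which $L(H)$ and $T$ differ. However the counterexamples are chosen, $A$ must halt and output a dfa for $T$. Its running time is unrestricted. We may assume that $A$ halts as soon as an equivalence query is answered YES, since this only saves queries.

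A *dialog for $T$* is the sequence of queries and answers in a complete execution of $A$ with target $T$. Let $M=\#memb(A,n,k)$ and $E=\#equiv(A,n,k)$ be the worst-case numbers of membership and equivalence queries, over all dialogs for targets whose minimum dfa has exactly $n$ states. If either is infinite there is nothing to prove.

## 3 Paths with Shortcuts

Let $n=p+q+1$ with integers $p,q\ge1$. Our automata have a path of $p+q$ states and a sink. Shortcuts lead from the first $p$ states of the path to the last $q$.

**Definition 3.1** *For $0\le i<p$ and $b\in\Sigma-\{a\}$, the set $\{a^iba^j\mid 0\le j<q\}$ is called a* row. *A* selection *is a set $S$ formed by taking at most one word from each row. Its target is $T_S=S\cup\{a^{n-2}\}$.*

There are $(k-1)p$ rows. They are pairwise disjoint, and each has $q$ words.

**Lemma 3.2** *For every selection $S$, the minimum dfa for $T_S$ has exactly $n$ states.*

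*Proof.* Take a path $0\to1\to\cdots\to n-2$ labeled by $a$, with $0$ initial and $n-2$ accepting. For each $a^iba^j\in S$, add a shortcut labeled $b$ from $i$ to $n-2-j$. Send all other transitions to a sink. This automaton is deterministic because $S$ is a selection. Shortcuts leave states below $p$ and enter states at least $p$, so no computation takes two of them, and the language accepted is $T_S$.

No dfa for $T_S$ is smaller, since for $0\le s<t\le n-1$ the suffix $a^{n-2-s}$ distinguishes $a^s$ from $a^t$. □

## 4 The Lower Bound

The idea is that a row which no counterexample touches has to be searched word by word.

**Theorem 4.1** *If $n=p+q+1$ with $p,q\ge1$, then every learning algorithm satisfies*

$$M\ \ge\ q\,\bigl((k-1)p-E\bigr).$$

*Proof.* Choose a selection $S$ and a dialog $D$ for $T_S$ such that every word of $S$ is a counterexample in $D$, with $|S|$ as large as possible. This can be done because $S=\emptyset$ qualifies and there are finitely many selections. At least $(k-1)p-E$ rows contain no counterexample of $D$. It suffices to show that every word $w$ in such a row is a membership query in $D$.

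Suppose that $w$ is not. Its row does not meet $S$, so $S'=S\cup\{w\}$ is a larger selection. The targets $T_S$ and $T_{S'}$ differ only on $w$, so all membership answers and all counterexamples in $D$ are also correct for $T_{S'}$. But $D$ is not a dialog for $T_{S'}$, because it makes $A$ output a dfa for $T_S$. Hence $D$ must end with an equivalence query answered YES.

Replace this YES by the counterexample $w$, and let $A$ finish with target $T_{S'}$. We obtain a dialog for $T_{S'}$ in which every word of $S'$ is a counterexample. This contradicts the choice of $S$. □

Cutting the path in the middle gives the theorem of [BDGW97].

**Corollary 4.2** *Inequality (1) holds with $c_0=1/4$ for all $n\ge3$ and $k\ge2$.*

*Proof.* The right-hand side of (1) is $\frac n4\bigl((k-1)\frac n4-E\bigr)$, and we may assume it is positive. Apply Theorem 4.1 with $p=\lfloor (n-1)/2\rfloor$ and $q=\lceil (n-1)/2\rceil$, both of which are at least $n/4$. □

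As in [BDGW97], all the targets are finite languages, so the bound already holds for acyclic dfa.

The bound does not rely on long counterexamples either. The proof is unchanged if we admit only dialogs in which each counterexample to a hypothesis with $h$ states is shorter than $nh$. The product automaton supplies such a counterexample for every wrong hypothesis, and $|w|\le n-2$.

### 4.1 Fewer than Three States

The proof in [BDGW97] does not treat $n\le2$. We settle these values for completeness.

For $n=2$, use the two-state targets $B^*$ with $B\subseteq\Sigma-\{a\}$. Choose a dialog for some $B^*$ having at least $|B|$ counterexamples, with $|B|$ as large as possible. For each letter $b\notin B\cup\{a\}$, some membership query or counterexample lies in $(B\cup\{b\})^*-B^*$. Otherwise, as above, the dialog ends with a YES that can be replaced by the counterexample $b$, which enlarges $B$. These sets of words are disjoint for distinct $b$, so

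$$M+E\ \ge\ k-1-|B|\ \ge\ k-1-E.$$

Since also $M\ge0$, we get $M\ge(k-1-2E)/4$. This is (1) with $c_0=1/4$.

The value $n=1$ has to be excluded from (1). An algorithm that begins by proposing $\emptyset$ and $\Sigma^*$ has $M=0$ and $E=2$ there, for every $k$.

## 5 Consequences and Open Problems

With $c_0=1/4$, inequality (1) says nothing once $E\ge(k-1)n/4$. Cutting the path nearer its end extends this range almost fourfold.

**Corollary 5.1** *Let $0<\varepsilon\le1$. If $E\le(1-\varepsilon)(k-1)(n-1)$, then*

$$M\ \ge\ (k-1)\left\lfloor\frac{\varepsilon(n-1)}2\right\rfloor^2 .$$

*Proof.* Let $q=\lfloor\varepsilon(n-1)/2\rfloor$, which we may assume is positive, and let $p=n-1-q\ge q$. Then $(k-1)p-E\ge(k-1)(\varepsilon(n-1)-q)\ge(k-1)q$. Apply Theorem 4.1. □

In particular, $o(kn)$ equivalence queries force $\Omega(kn^2)$ membership queries, which is Corollary 7.4 of [BDGW97]. Taking $\varepsilon=1/4$ gives the same conclusion for algorithms with at most $n$ equivalence queries, over any alphabet with $k\ge3$.

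Two questions raised in [BDGW97] lie beyond this argument. One is the case of two letters with about $n$ equivalence queries, where there are enough counterexamples to touch every row. The other is whether the term $n\log m$ in the upper bound is necessary.

## References

[Ang87] D. Angluin, "Learning regular sets from queries and counterexamples", *Information and Computation*, Vol. 75, 1987, 87–106.

[Ang88] D. Angluin, "Queries and concept learning", *Machine Learning*, Vol. 2, 1988, 319–342.

[BDGW97] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "Algorithms for learning finite automata from queries: a unified view", in *Advances in Algorithms, Languages, and Complexity* (D.-Z. Du and K.-I Ko, eds.), Kluwer, 1997, 53–72.

[KGV23] L. Kruger, B. Garhewal, and F. Vaandrager, "Lower bounds for active automata learning", in *Proc. 16th International Conference on Grammatical Inference*, PMLR 217, 2023, 157–180.

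[RS93] R.L. Rivest and R.E. Schapire, "Inference of finite automata using homing sequences", *Information and Computation*, Vol. 103, 1993, 299–347.
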